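\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A $k^{2/3}$ Law for Recommendations\\ from Large Binary Matrices of Rank $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the recommendation model of Kerenidis and Prakash, an $m\times n$ binary preference matrix close to rank $k$ is observed at random entries, and each user must be offered a product that the user likes. We ask how many observations are needed when the product must also be new to the user.

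Consider binary matrices of rank $k$ with $m\ge n$, in which most users like at least a constant fraction of the average number of products. Let $n$ grow with $k$ and $m/n$ fixed and the density bounded below. We show that the worst-case answer is of order $1+(k^2n/m)^{1/3}$ ratings per user, up to a factor $O(\log^{4/3}k)$. For square matrices this is $k^{2/3}$, while reconstructing the matrix takes $\Omega(k)$. The lower bound holds for all classical and quantum algorithms. The upper bound uses exponential time for preprocessing. It extends to matrices that are close in Frobenius norm to a rank-$k$ matrix with nonnegative entries.
\end{abstract}

\section{Introduction}

A recommendation system consumes two resources: computation, and the ratings that its users supply. Kerenidis and Prakash \cite{KP} gave a model in which both can be measured. A hidden matrix $T\in\{0,1\}^{m\times n}$ records which of $n$ products each of $m$ users likes. It is close to rank $k$, and every entry is revealed independently with probability $p$. For constant $p$, their quantum algorithm serves most users in time $\mathrm{poly}(k)\,\mathrm{polylog}(mn)$. This running time has been studied closely since then. Here we ask how far the sampling probability can be lowered, by any algorithm.

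\paragraph*{The number of ratings.}
The correctness guarantee in \cite[Theorem 4.3]{KP} asks for $p=\Omega(\sqrt{nk}/\norm{T}_F)$. For a dense square matrix this is about $\sqrt{nk}$ ratings per user. Matrix completion methods reconstruct a bounded square matrix of rank $k$, to any fixed mean squared error, from $O(k)$ ratings per user \cite{KMO}. Reconstruction cannot do with fewer, even for binary matrices (Proposition \ref{recon}).

\paragraph*{Recommendation versus reconstruction.}
The algorithm of \cite{KP} rests on the observation that a user needs only one good product, so the reconstructed matrix never has to be written down. Its analysis nevertheless assumes enough data to reconstruct the matrix. We show that the weaker goal also saves data, and we determine the saving. A rank-$k$ matrix has about $k$ parameters per user, so any saving requires making recommendations while most of the matrix is still unknown.

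\subsection{Our results}

Write $m=rn$ with $r\ge1$ an integer, and put
\[
\kappa=(k^2/r)^{1/3}.
\]
As in \cite{KP}, we regard $k$ as a constant and the dimensions as large. A recommendation succeeds if the user likes the product and has not already rated it.

\paragraph*{A lower bound.}
For $k\ge64$ and $r\le k^2$ we construct random binary matrices of rank at most $k$ in which every user likes about half of the products. With $\kappa/50$ ratings per user, no algorithm beats a blind guess by more than $2k^{-1/3}+o(1)$ (Theorem \ref{lower}). The bound is information theoretic, so neither quantum computation nor a better data structure can avoid it.

In the construction the products fall into $a$ genres, and each product has $b$ binary features. In each genre, a user cares about one feature. The rank is about $ab$. The following rough count explains the exponent. Learning the tastes of a user takes at least $a$ ratings. One can instead learn only the features of the products, and then recommend a copy of a product that the user liked. A user with $s\ll a$ ratings supplies $s^2/a$ pairs of products from a common genre, and each pair is worth about $1/b$ bits. Since $nb$ bits are needed, this route takes $s\approx\sqrt{kb/r}$. Under the constraint $ab=k$, the two routes cost the same when $a=\kappa$.

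\paragraph*{A matching algorithm.}
Suppose that $\norm{T-M}_F\le\eps\norm{T}_F$ for a matrix $M$ of rank $k$ with nonnegative entries. The factors of $M$ may have any signs. This covers all binary matrices of rank $k$, also after a small fraction of the entries has been changed arbitrarily. If $n$ is large in terms of $k$, $r$, $\eps$ and the density of $T$, then $O_\eps(1+\kappa\log^{4/3}k)$ observed likes per user suffice to serve the typical users with failure probability $O(\eps)$ (Theorem \ref{upper}).

The proof shows that every such matrix has a tradeoff like the one in the example. Whenever $ab$ exceeds $k$ by a polylogarithmic factor, users can be given labels of $O(a+1)$ bits and products labels of $O(b+1)$ bits with the following property. Most likes are determined either by the user and the label of the product, or by the product and the label of the user. We apply this at two opposite points of the tradeoff. We then show that the resulting labels can be found from the sample without estimating the individual rows.

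\paragraph*{Limitations.}
The lower bound applies to the full model of \cite{KP}. The upper bound does not: it uses the nonnegativity of $M$, and we do not know whether this can be dropped. Its preprocessing is an exhaustive search, and it needs $n$ to be very large. A restriction of the last kind is unavoidable. For square matrices, $k^{2/3+o(1)}$ ratings per user can suffice only if $\log n\ge k^{1/3-o(1)}$ (Proposition \ref{small}).

\subsection{Comparisons with related work}

Tang \cite{Tang} matched the running time of \cite{KP} classically up to a polynomial. The remaining gap is studied in \cite{BT,CHKO}. Those works concern the cost of processing a given sample. Earlier combinatorial recommendation algorithms \cite{DKR,APPT} assume that users form a few clusters, and they choose which ratings to request. In mixture models, Kleinberg and Sandler \cite{KS} used co-occurrences of products to recommend from a number of samples per user that does not grow with $n$.

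Sample bounds for matrix completion \cite{CT,KMO,Har} are at least of order $k(m+n)$. The same holds for the guarantees for partial completion in \cite{HKKMS}. The closest work below this order is that of Cao, Liang and Valiant \cite{CLV}. Under conditioning assumptions, they recover the row space from two entries per row once $m$ is of order $k^2n\log n$. This corresponds to the endpoint $r=k^2$ of our formula. We know of no earlier bound for recommendation from general square binary matrices of rank $k$ that is polynomially smaller than $k$, and of no earlier lower bound of order $k^{2/3}$.

Several of our tools are adapted from other problems. The hard instance is a pointer chasing function. We analyze it by the second moment method and the local tree structure of sparse graphs, as is done for block models \cite{MNS,BMNN}. The main step of Theorem \ref{structure} follows Pisier's logarithmic bound on the $K$-convexity constant \cite{Pis}. That theorem is related in spirit to Lovett's square root bound in communication complexity \cite{Lov} and to Eldan's decompositions of measures \cite{Eld}. Estimating the length of a projection from a number of samples equal to the square root of its dimension appears in \cite{KV}. The dependence on the confidence that we need appears in distribution testing \cite{DGPP}. We obtain it by combining medians with the contraction inequality, a combination used in \cite{LM}.

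Sections 2 and 3 contain preliminaries and the model. Section 4 proves the lower bound. Section 5 shows that good labels exist, and Section 6 finds them from the sample. Section 7 gives the recommendation algorithm and its analysis. Two simpler lower bounds are in the appendix.

\section{Preliminaries}

\subsection{Linear algebra}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $A^t$ for the transpose. Let $\sigma$ and $\tau$ be partitions of $[m]$ and $[n]$. The orthogonal projectors $P_\sigma$ and $Q_\tau$ replace each coordinate of a vector by the average over its class. A \emph{block} is a class of $\sigma$ times a class of $\tau$.

\begin{defn}
The \emph{residual} of an $m\times n$ matrix $A$ is $\res_A(\sigma,\tau)=\norm{(I-P_\sigma)A(I-Q_\tau)}_F^2$.
\end{defn}

The residual is the squared distance from $A$ to the matrices of the form $f(\sigma(i),j)+h(i,\tau(j))$, where $\sigma(i)$ is the class of $i$. It does not increase under refinement. It is a sum over blocks, and a block contributes at most the sum of the squares of its entries.

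The entropy $H(\sigma)$ is the entropy, in nats, of the class of a uniformly random element. It is subadditive under common refinement and does not increase when classes are merged. By the usual bound on multinomial coefficients, at most $(m+1)^\ell e^{mh}$ partitions of $[m]$ have at most $\ell$ classes and entropy at most $h$.

\subsection{Probability and information}

Besides the Chebyshev, Chernoff, Hoeffding and Bernstein inequalities, we use the following standard facts.

\textbf{Gaussian correlation.}
Let $f,h:\R^k\to\R^k$ be smooth and bounded, with bounded Jacobians $\nabla f,\nabla h$. Let $g,g'$ be jointly Gaussian standard vectors with $\E\, g(g')^t=\rho I$. Integration by parts gives $\E\ip{f(g)}{g}=\E\tr\nabla f(g)$. For $|\rho|<1$, the Hermite expansion shows that $\varphi(\rho)=\E\ip{f(g)}{h(g')}$ satisfies
\begin{equation}\label{gauss}
\varphi(\rho)=\sum_{l\ge0}c_l\rho^l,\qquad
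\sum_l|c_l|\le\big(\E\norm f^2\,\E\norm h^2\big)^{1/2},\qquad
\varphi'(\rho)=\E\tr\big(\nabla f(g)^t\,\nabla h(g')\big).
\end{equation}

\textbf{Markov's polynomial inequality.}
If a polynomial of degree $d$ is bounded in absolute value by $B$ on an interval of length $\lambda$, then its derivative is bounded there by $2d^2B/\lambda$.

\textbf{Symmetrization and contraction} \cite[Chapters 4 and 6]{LT}.
For independent integrable random vectors $\xi_l$ and independent uniform signs $\eta_l$, writing $x_+=\max(x,0)$,
\begin{equation}\label{contr}
\E\sup_{\norm z\le1}\sum_l\big(\ip{\xi_l}{z}_+-\E\ip{\xi_l}{z}_+\big)\le2\,\E\Big\lVert\sum_l\eta_l\xi_l\Big\rVert .
\end{equation}

We also need the strong functional representation lemma.

\begin{theorem}[Li and El Gamal {\cite[Theorem 1]{LE}}]\label{sfrl}
Let $X,Y$ take values in Polish spaces and have finite mutual information $I$. There is a random variable $Z$, independent of $X$, such that $Y$ is a function of $(X,Z)$ and $H(Y\mid Z)\le I+\log_2(I+1)+4$ in bits.
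\end{theorem}

In nats, this implies $H(Y\mid Z)\le2I+4$.

\section{The model}

\subsection{Subsamples and new recommendations}

Let $T\in\{0,1\}^{m\times n}$. A pair $(i,j)$ with $T_{ij}=1$ is a \emph{like}, and $N=\norm T_F^2$ is the number of likes. Each pair belongs to the observed set $\Omega$ independently with probability $p$. The \emph{subsample at rate $p$} equals $T_{ij}/p$ on $\Omega$ and zero elsewhere. This is the input in \cite{KP}. The expected number of observed likes per user is $pN/m$.

\begin{defn}
A recommendation $j$ for user $i$ \emph{succeeds} if $T_{ij}=1$ and $(i,j)\notin\Omega$. The \emph{success probability} of an algorithm is taken over $\Omega$, its own randomness, and a uniformly random user.
\end{defn}

The condition $(i,j)\notin\Omega$ is not imposed in \cite{KP}. It is needed in a study of sample size, since otherwise one could return a like that has already been observed. Our algorithm sees only the subsample. Our lower bounds allow the algorithm to see $\Omega$ as well, and hence the observed dislikes.

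A subsample at rate $p$ can be turned into independent subsamples at rates $q_1,\dots,q_t$ whenever $\sum_l q_l\le p$. First discard likes at random so that the rate becomes $1-\prod_l(1-q_l)\le p$. Then assign each remaining like to a nonempty set of subsamples, drawn from the appropriate conditional distribution.

\subsection{Recommendations from a small residual}

The entry $(TQ_\tau)_{ij}$ is the fraction of the class of product $j$ that user $i$ likes. The entry $(P_\sigma T)_{ij}$ is the fraction of the class of user $i$ that likes $j$. If the residual is small, then for most likes one of these two fractions is close to one.

\begin{lemma}\label{corner}
For every binary matrix $T$,
\[
\sum_{i,j}T_{ij}\big(1-(TQ_\tau)_{ij}\big)\big(1-(P_\sigma T)_{ij}\big)\le4\res_T(\sigma,\tau).
\]
\end{lemma}

\begin{proof}
Choose $i'$ and $j'$ independently and uniformly in the classes of $i$ and $j$. Put $\Delta_{ij}=T_{ij}-T_{i'j}-T_{ij'}+T_{i'j'}$. The $(i,j)$ term of the sum is the probability that $T_{ij}=1$ and $T_{i'j}=T_{ij'}=0$. In that event $\Delta_{ij}\ge1$, so the term is at most $\E\Delta_{ij}^2$.

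The value of $\Delta_{ij}$ is unchanged if $T$ is replaced by $(I-P_\sigma)T(I-Q_\tau)$. In each block of that matrix the rows and columns sum to zero. Hence all cross terms vanish and $\sum_{i,j}\E\Delta_{ij}^2=4\res_T(\sigma,\tau)$.
\end{proof}

\section{A lower bound on the sampling probability}

\subsection{The hard instance}

\begin{defn}\label{genre}
Let $a\le n$ and $b$ be positive integers. Split the products into $a$ fixed \emph{genres} whose sizes $n_c$ differ by at most one, so that $n/(2a)\le n_c\le2n/a$. Choose the following independently and uniformly:
\begin{itemize}
\item a vector $g_j\in\{\pm1\}^b$ for each product $j$;
\item a feature $\alpha_{ic}\in[b]$ and a sign $f_{ic}$ for each user $i$ and genre $c$.
\end{itemize}
For $j$ in genre $c$, put $S_{ij}=f_{ic}\,g_j(\alpha_{ic})$ and $T_{ij}=(1+S_{ij})/2$. We call $T$ an \emph{$(a,b)$ genre matrix}.
\end{defn}

The columns of $S$ in one genre have rank at most $b$, so $T$ has rank at most $ab+1$. Each row of $T$ is a uniformly random binary vector. If $m=rn$ with $r$ fixed, then with probability $1-o(1)$ every user likes $(1/2\pm o(1))n$ products. The matrix therefore satisfies the low-rank and typical-user assumptions of \cite{KP}, with no approximation error.

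\begin{theorem}\label{lower}
Fix integers $k\ge64$ and $1\le r\le k^2$, and let $m=rn$. Let $T$ be an $(a,b)$ genre matrix with $a=\lfloor\kappa\rfloor$ and $b=\lfloor(k-1)/a\rfloor$, so that $T$ has rank at most $k$. If $pn\le\kappa/50$, then every algorithm that sees $\Omega$ and the entries of $T$ on $\Omega$ has success probability, averaged over $T$, at most
\[
\frac12+\frac1{2(b-1)}+o(1)\ \le\ \frac12+2k^{-1/3}+o(1)\qquad(n\to\infty).
\]
\end{theorem}

For $r>k^2$ we have $\kappa<1$, and a trivial bound takes over. If $pn\le1/50$, a user has no observed entry with probability at least $0.98$. In a $(1,1)$ genre matrix, which has rank at most two, the success probability is then at most $0.51$. So for all $k\ge2$ and $r\ge1$, success probability $0.9$ requires $pn=\Omega(1+\kappa)$.

We record the estimates on $a$ and $b$ that we use. Since $k/\kappa\ge k^{1/3}\ge4$, we have $b\ge k/\kappa-2\ge k/(2\kappa)$. Together with $k^2=r\kappa^3$ this gives
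\begin{equation}\label{ab}
a\ge\kappa/2,\qquad b\ge k^{1/3}/2\ge2,\qquad ab^2\ge r\kappa^2/8 .
\end{equation}

\subsection{A second moment bound}

Let $G_c$ be the $n_c\times b$ matrix whose rows are the vectors $g_j$ of genre $c$. Let $\mathcal E$ be the event that $\norm{G_c}^2\le2n_c$ for all $c$. It holds if the off-diagonal entries of each $G_c^tG_c$ are at most $n_c/b$ in absolute value. By Hoeffding's inequality it fails with probability $e^{-\Omega(n)}$.

We view a set $F\subseteq[m]\times[n]$ as a bipartite graph. Put $\chi_F(S)=\prod_{e\in F}S_e$ and
\[
\mu(F)=\E\,\chi_F(S),\qquad \mu_*(F)=\E\big[\mathbf 1_{\mathcal E}\,\chi_F(S)\big].
\]

\begin{lemma}\label{second}
Let $p_0=\kappa/(50n)$ and $C_0=2^{ab^2/2}$. Then $\sum_F(4p_0)^{|F|}\mu_*(F)^2\le C_0$.
\end{lemma}

\begin{proof}
Let primes denote an independent copy of the instance. The sum equals
\[
\E\Big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\prod_e(1+4p_0S_eS'_e)\Big]
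\le\E\Big[\mathbf 1_{\mathcal E}\exp\Big(4p_0\sum_eS_eS'_e\Big)\Big].
\]
Condition on all $G_c$ and $G'_c$. The expectation factors over the pairs $(i,c)$, and each factor is
\[
\frac1{b^2}\sum_{\alpha,\alpha'}\cosh\big(4p_0(G_c^tG'_c)_{\alpha\alpha'}\big)
\le\exp\Big(\frac{16p_0^2}{b^2}\norm{G_c^tG'_c}_F^2\Big).
\]
Here we used $4p_0n_c\le1$ and $\cosh x\le1+x^2$ for $|x|\le1$. The $m$ factors of genre $c$ thus contribute at most $\exp(\theta\norm{G_c^tG'_c}_F^2)$, where $\theta=16mp_0^2/b^2$.

The $b$ columns of $G'_c$ are independent uniform sign vectors. Let $z$ be one of them, and let $y$ be a standard Gaussian vector in $\R^b$. On $\mathcal E$,
\[
\E_z e^{\theta\norm{G_c^tz}^2}
=\E_y\E_z e^{\sqrt{2\theta}\ip{G_cy}{z}}
\le\E_y e^{\theta\norm{G_cy}^2}
\le(1-4\theta n_c)^{-b/2}\le2^{b/2},
\]
because \eqref{ab} gives $4\theta n_c\le128\,r(p_0n)^2/(ab^2)\le1024/2500$. Multiplying over the $b$ columns and the $a$ genres proves the lemma.
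\end{proof}

The constant $C_0$ is large, so the lemma does not make the sample indistinguishable from noise. We use only that $C_0$ does not depend on $n$. This lets us discard large subgraphs, and the small ones can be evaluated exactly.

\subsection{Analysis}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix a user $i$. Throughout, $j$ ranges over the products with $(i,j)\notin\Omega$, and $F+ij$ means $F\cup\{(i,j)\}$. For $x\in\{\pm1\}^\Omega$ define
\[
L(x)=\sum_{F\subseteq\Omega}\mu(F)\chi_F(x),\qquad
Y_j(x)=\sum_{F\subseteq\Omega}\mu(F+ij)\chi_F(x).
\]
By Fourier inversion, $L$ is the density of $S|_\Omega$ with respect to the uniform distribution, and $Y_j(x)=L(x)\,\E[S_{ij}\mid S|_\Omega=x]$. From now on expectations are over $\Omega$ and a uniform $x$. Every algorithm succeeds for user $i$ with probability at most
\begin{equation}\label{bayes}
\tfrac12+\tfrac12\,\E\max_j|Y_j| .
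\end{equation}

\emph{Large subgraphs.}
Fix an integer $R\ge0$. Let $L^{\le R}$ and $Y_j^{\le R}$ be the two sums restricted to $|F|\le R$. Replacing $\mu$ by $\mu_*$ changes $L$ and each $Y_j$ by at most $\Pr[\mathcal E^c]$ in $L^1$ norm. It changes each truncated sum by at most $n^{O(R)}\Pr[\mathcal E^c]$. These changes are $o(1)$ even after summing over $j$.

The characters $\chi_F$ are orthonormal and $\Pr[F\subseteq\Omega]\le p_0^{|F|}$. Lemma \ref{second} therefore gives $\E|L-L^{\le R}|\le\sqrt{C_0}\,2^{-R}+o(1)$, and so
\begin{equation}\label{Ltail}
\E|L^{\le R}|\le1+\sqrt{C_0}\,2^{-R}+o(1).
\end{equation}
Since the users are exchangeable,
\[
\sum_{j\in[n]}\ \sum_{|F|>R,\ (i,j)\notin F}p_0^{|F|}\mu_*(F+ij)^2
=\frac1{mp_0}\sum_{|F|>R+1}|F|\,p_0^{|F|}\mu_*(F)^2\le50\,C_0\,2^{-R}.
\]
The last step uses $mp_0\ge1/50$ and $l4^{-l}\le2^{-l}$. Bounding a maximum by the root of the sum of squares, we get
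\begin{equation}\label{Ytail}
\E\max_j|Y_j-Y_j^{\le R}|\le\sqrt{50\,C_0\,2^{-R}}+o(1).
\end{equation}

\emph{Small subgraphs.}
The graph $\Omega$ has bounded expected degrees. With probability $1-o(1)$, the vertices within distance $2R$ of $i$ therefore induce a tree. The other sets $\Omega$ contribute $o(1)$ to \eqref{bayes}, because $|Y_j|\le L$ and $L$ has mean one for each $\Omega$. Assume that they induce a tree.

If a graph has a vertex of degree one, then $\mu$ vanishes on it, as we see by negating the signs attached to that vertex. Also, $\mu$ is multiplicative over vertex-disjoint unions. Let $F\subseteq\Omega$ satisfy $|F|\le R$ and $\mu(F+ij)\ne0$. The component of $i$ in $F$ is a tree with at least one edge, and its leaves lie in $\{i,j\}$. It is therefore the unique path $W$ from $i$ to $j$ in the tree around $i$. This path has $2u+1$ edges for some $u\ge1$.

Conversely, let $F_0\subseteq\Omega$ satisfy $|F_0|\le R$ and $\mu(F_0)\ne0$. Each component of $F_0$ contains a cycle, so $F_0$ shares no vertex with $W$. It follows that either $Y_j^{\le R}=0$, or $2u+1\le R$ and
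\[
Y_j^{\le R}=\mu(W+ij)\,\chi_W\,L^{\le R-2u-1}.
\]
The cycle $W+ij$ passes through $u+1$ users. If it meets two genres, some sign $f_{i'c}$ occurs in it exactly once and $\mu(W+ij)=0$. Otherwise these signs cancel, and averaging over the product vectors leaves the probability that all $u+1$ users chose the same feature. In both cases $0\le\mu(W+ij)\le b^{-u}$.

Combining this with \eqref{Ltail} and \eqref{Ytail}, we find
\[
\limsup_{n\to\infty}\E\max_j|Y_j|
\le\sum_{1\le u\le(R-1)/2}b^{-u}\big(1+\sqrt{C_0}\,2^{2u+1-R}\big)+\sqrt{50\,C_0\,2^{-R}} .
\]
As $R\to\infty$, the right side tends to $1/(b-1)$ by dominated convergence. The theorem follows from \eqref{bayes} and \eqref{ab}.
\end{proof}

\section{Partitions of low entropy}

In a genre matrix, a user is described by $a\log_2(2b)$ bits and a product by $b+\log_2a$ bits, and the rank is about $ab$. We now show that every nonnegative matrix obeys a tradeoff of this kind.

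\begin{theorem}\label{structure}
Let $M$ be an $m\times n$ matrix of rank at most $k$ with nonnegative entries, and let $d=\lceil\log_2(2k)\rceil$. For all real $a,b>0$ there are partitions $\sigma,\tau$ such that
\[
H(\sigma)\le8a+16,\qquad H(\tau)\le8b+16,\qquad
\res_M(\sigma,\tau)\le32\,d^2\sqrt{\frac{k}{ab}}\ \norm M_F^2 .
\]
\end{theorem}

\begin{proof}
We may assume that $\norm M_F^2=mn$. The singular values of $M/\sqrt{mn}$ then sum to at most $\sqrt k$. Splitting them evenly between the two factors gives $M_{ij}=\ip{u_i}{v_j}$ with $u_i,v_j\in\R^k$ and
\[
\frac1m\sum_i\norm{u_i}^2\le\sqrt k,\qquad\frac1n\sum_j\norm{v_j}^2\le\sqrt k .
\]

\emph{Coupling a user to a Gaussian.}
Let $\theta=(a/\sqrt k)^{1/2}$ and let $g$ be a standard Gaussian vector in $\R^k$. For $h\in\R^m$ with $\sum_ih_i=0$, put
\[
\Phi(h)=\E\ln\Big(\frac1m\sum_ie^{\theta\ip{u_i}{g}+h_i}\Big).
\]
Jensen's inequality gives $\Phi\ge0$. Keeping a single term gives $\Phi(h)\ge\max_ih_i-\ln m$, so $\Phi$ has a minimizer $h$. Given $g$, choose $i$ with probability $\pi(i\mid g)$ proportional to $e^{\theta\ip{u_i}{g}+h_i}$. At the minimizer the partial derivatives $\E\,\pi(i\mid g)$ are all equal. Hence $i$ is uniformly distributed.

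Let $\bar u(g)$ and $\Sigma(g)$ be the mean and covariance of $u_i$ given $g$. Differentiating gives $\nabla\bar u=\theta\Sigma$. The mutual information satisfies
\[
I(i;g)=\E\ln\big(m\,\pi(i\mid g)\big)=\theta\,\E\ip{\bar u(g)}{g}-\Phi(h)\le\theta^2\,\E\tr\Sigma(g)\le a .
\]
In the same way, with $\theta'=(b/\sqrt k)^{1/2}$, couple a uniform product $j$ to a Gaussian $g'$ so that $I(j;g')\le b$. Write $\bar v(g')$ and $\Sigma'(g')$ for the conditional mean and covariance of $v_j$.

\emph{Bounding the remaining interaction.}
Take the pairs $(i,g)$ and $(j,g')$ independent, and put
\[
V=\E\,\ip{u_i-\bar u(g)}{v_j-\bar v(g')}^2=\E\tr\big(\Sigma(g)\Sigma'(g')\big).
\]
To bound $V$, consider $\varphi(\rho)=\E\ip{\bar u(g)}{\bar v(g')}$ for Gaussians with correlation $\rho$. By \eqref{gauss}, $\varphi'(0)=\theta\theta'V$. Also $\varphi'(\rho)\ge0$, since the product of two positive semidefinite matrices has nonnegative trace. The number $\ip{\bar u(g)}{\bar v(g')}$ is a weighted average of entries of $M$, so $\varphi\ge0$. This is the only use of nonnegativity. Finally, $\varphi(0)$ is the mean entry of $M$, which is at most one. Thus $0\le\varphi\le1$ on $[-1/2,0]$.

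By \eqref{gauss}, the Taylor coefficients of $\varphi$ have absolute sum at most $\sqrt k$. On $[-1/2,0]$ the Taylor polynomial of degree $d$ is therefore within $\sqrt k\,2^{-d}\le1$ of $\varphi$, so it is bounded by $2$. Markov's polynomial inequality gives $\varphi'(0)\le8d^2$. Hence
\[
V\le8d^2\sqrt{k/(ab)} .
\]

\emph{Passing to partitions.}
By Theorem \ref{sfrl} we can write $g=g(i,Z)$ and $g'=g'(j,Z')$, where $i,j,Z,Z'$ are independent. Given $Z$ and $Z'$, let $\sigma$ and $\tau$ be the partitions into level sets of these two functions. Then $\E H(\sigma)\le2a+4$ and $\E H(\tau)\le2b+4$. In the identity
\[
M_{ij}=\ip{\bar u(g)}{v_j}+\ip{u_i-\bar u(g)}{\bar v(g')}+\ip{u_i-\bar u(g)}{v_j-\bar v(g')},
\]
the first term depends only on $(\sigma(i),j)$ and the second only on $(i,\tau(j))$. Therefore $\E\res_M(\sigma,\tau)\le Vmn$. For some $Z,Z'$, the two entropies and the residual are all at most four times their expectations.
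\end{proof}

\section{Finding the partitions from a subsample}

We will search over exponentially many partitions. This requires an estimate of the length of a projection that is too large only with exponentially small probability.

\subsection{Estimating the length of a projection}

\begin{lemma}\label{energy}
Let $x$ be an unknown binary vector with $N$ ones. Let $\Pi$ be a known orthogonal projector of rank at most $D$, and let $J$ be a positive even integer. From $2J$ independent subsamples of $x$ at rate $q$ one can compute a number $Z$ with the following properties. With
\[
\delta=\sqrt{N/q}+1/q+\sqrt{D/J}\big/q ,
\]
\begin{enumerate}
\item[(i)] $\Pr\big[Z>\norm{\Pi x}^2+8\delta\big]\le2\cdot4^{-J}$;
\item[(ii)] $\Pr\big[Z<\norm{\Pi x}^2-64\delta/\eps\big]\le\eps+2^{-J}$ for every $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the subsamples $X_1,\dots,X_J,X'_1,\dots,X'_J$. For $U\subseteq[J]$ of size $J/2$ put $W_U=\frac2J\sum_{l\in U}\Pi X_l$. Define
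\[
Z=\min_U\Big(\operatorname*{median}_{l\in[J]}\ip{W_U}{X'_l}-8\norm{W_U}/\sqrt q\Big).
\]
For a fixed vector $z$ and a subsample $X$, the number $\ip zX$ has mean $\ip zx$ and variance at most $\norm z^2/q$. It differs from its mean by more than $8\norm z/\sqrt q$ with probability at most $1/64$. The probability that this happens for at least half of $J$ independent subsamples is at most $2^J64^{-J/2}=4^{-J}$. We call this the median bound.

For (i), apply the median bound to $z=\Pi x$ and $X_1,\dots,X_J$. Except with probability $4^{-J}$, some $U$ satisfies $\ip{W_U}{x}\le\norm{\Pi x}^2+8\sqrt{N/q}$. This $U$ can be chosen without looking at the $X'_l$. Applying the median bound to $z=W_U$ and $X'_1,\dots,X'_J$ gives $Z\le\ip{W_U}{x}$, except with probability $4^{-J}$.

For (ii), apply the median bound to all of the at most $2^J$ vectors $W_U$. Put $\xi_l=\Pi(X_l-x)$. Except with probability $2^{-J}$,
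\begin{equation}\label{loss}
\norm{\Pi x}^2-Z\le\frac2J\sum_l|\ip{\xi_l}{x}|+\frac{16}{\sqrt q}\max_U\norm{W_U}.
\end{equation}
The first term has expectation at most $2\sqrt{N/q}$. For the second, note that $\E\norm{\xi_l}^2\le D/q$ and that $\E\ip{\xi_l}{z}_+\le1/\sqrt q$ when $\norm z\le1$. By \eqref{contr},
\[
\E\max_U\Big\lVert\sum_{l\in U}\xi_l\Big\rVert
\le\E\sup_{\norm z\le1}\sum_l\ip{\xi_l}{z}_+
\le J/\sqrt q+2\sqrt{JD/q}.
\]
So $\E\max_U\norm{W_U}\le\sqrt N+2/\sqrt q+4\sqrt{D/(Jq)}$. The right side of \eqref{loss} thus has expectation at most $64\delta$. It exceeds $64\delta/\eps$ with probability at most $\eps$.
\end{proof}

\subsection{Coarse and fine partitions}

For the rest of Sections 6 and 7, fix integers $k,r\ge1$ and numbers $\eps\in(0,1/10]$ and $\beta\in(0,1]$. We assume that
\begin{equation}\label{assume}
m=rn,\qquad N\ge\beta mn,\qquad\norm{T-M}_F\le\eps\norm T_F,
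\end{equation}
where $M$ has rank at most $k$ and nonnegative entries. The algorithm knows $k,\eps,\beta,p$ and $N$. Constants in $O(\cdot)$ are absolute, and constants in $O_\eps(\cdot)$ depend only on $\eps$. A term $o(1)$ tends to zero as $n\to\infty$ with $k,r,\eps,\beta$ fixed, uniformly in $T$.

With $d$ as in Theorem \ref{structure}, put
\[
K=(128\,d^2/\eps^2)^2\,k,\qquad w_0=m+(m^2nkK)^{1/3},\qquad\Lambda=Kmn/w_0 .
\]
Then $w_0/m=O_\eps(1+\kappa\log^{4/3}(2k))$, and the ratios $w_0/n$ and $\Lambda/n$ do not depend on $n$. We have $w_0^3\ge m^2nkK$, hence $w_0^2\ge mn(kK)^{2/3}$. Since $k\le K=O_\eps(k^2)$, it follows that
\begin{equation}\label{params}
\Lambda=O_\eps(w_0),\qquad mk\Lambda\le w_0^2,\qquad mnk\le w_0^2 .
\end{equation}

Let $\ell$ be an integer to be chosen below. A quadruple of partitions $(\sigma_1,\sigma_2,\tau_1,\tau_2)$ is \emph{admissible} if each has at most $\ell$ classes, $\sigma_2$ refines $\sigma_1$, $\tau_2$ refines $\tau_1$, and
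\[
mH(\sigma_1)\le8\Lambda+16m,\qquad nH(\tau_1)\le8\Lambda+16n,\qquad
mH(\sigma_2),\ nH(\tau_2)\le8\Lambda+8w_0+32m .
\]
Write $P_1,P_2,Q_1,Q_2$ for the four projectors. The \emph{score} of the quadruple is
\[
\Psi=\norm{P_1T}_F^2+\norm{TQ_1}_F^2-\norm{P_1TQ_1}_F^2+\norm{(P_2-P_1)T(Q_2-Q_1)}_F^2 .
\]
Split $T$ into nine orthogonal parts, using $P_1,P_2-P_1,I-P_2$ on the left and $Q_1,Q_2-Q_1,I-Q_2$ on the right. The score counts six of them. The other three give
\[
N-\Psi=\res_T(\sigma_1,\tau_2)+\res_T(\sigma_2,\tau_1)-\res_T(\sigma_2,\tau_2).
\]
In particular,
\begin{equation}\label{sandwich}
\res_T(\sigma_2,\tau_2)\le N-\Psi\le\res_T(\sigma_1,\tau_2)+\res_T(\sigma_2,\tau_1).
\end{equation}
The first two terms of the score are the expensive ones to estimate, since they involve individual columns or rows. They depend only on the coarse partitions, of which there are few.

\begin{lemma}\label{exists}
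For a suitable $\ell=\ell(k,r,\eps,\beta)$, some admissible quadruple has $\Psi\ge(1-10\eps^2)N$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{structure} to $M$ with $(a,b)=(\Lambda/m,w_0/n)$ to get $(\sigma_1,\tau_2)$. Apply it with $(a,b)=(w_0/m,\Lambda/n)$ to get $(\sigma_2,\tau_1)$. In both cases $ab=K$. As $\norm M_F^2\le4N$, both pairs have $\res_M\le\eps^2N$. By the triangle inequality, both have $\res_T\le4\eps^2N$.

The four entropies are bounded by a number $h$ that does not depend on $n$. Choose an integer $\ell_0\ge2$ with $h/\ln\ell_0\le\eps^2\beta/2$. In each partition, merge all classes of relative size less than $1/\ell_0$ into one class. At most $\ell_0$ classes remain, and the merged class has relative size at most $h/\ln\ell_0$. For each of the two pairs, the affected blocks contain at most $\eps^2\beta mn\le\eps^2N$ entries. So both residuals are now at most $5\eps^2N$.

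Finally, replace $\sigma_2$ by its common refinement with $\sigma_1$, and $\tau_2$ by its common refinement with $\tau_1$. The quadruple is admissible for $\ell=\ell_0^2$, and \eqref{sandwich} bounds its score.
\end{proof}

\subsection{The search}

\begin{theorem}\label{learn}
Assume \eqref{assume}. Let $p=w/N$, where $w=C'_\eps w_0$ and $C'_\eps$ is large enough in terms of $\eps$. From three independent subsamples at rate $p/4$ one can compute partitions $\sigma,\tau$, each with at most $\ell$ classes, such that $\res_T(\sigma,\tau)=O(\eps^2N)$ with probability at least $1-2\eps-o(1)$.
\end{theorem}

\begin{proof}
We compute an estimate $\widehat\Psi$ of the score of every admissible quadruple. We return the pair $(\sigma_2,\tau_2)$ from a quadruple with the largest estimate.

\emph{The last two terms.}
These are functions of $B=P_2TQ_2$. Let $X$ be the first subsample, and let $\widehat B$ be $P_2XQ_2$ with its entries capped at one. Both $B$ and $\widehat B$ have entries in $[0,1]$, so
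\[
\norm{\widehat B-B}_F^2\le\sum_{i,j}|\widehat B_{ij}-B_{ij}|\le\max_E\ \sum_{i,j}E_{ij}(X_{ij}-T_{ij}),
\]
where $E$ ranges over the sign matrices that are constant on the blocks of $(\sigma_2,\tau_2)$. For a fixed $E$, Bernstein's inequality shows that the last sum exceeds $\eps^4N$ with probability at most $\exp(-\eps^8w/12)$. For large $n$, the number of choices of $\sigma_2,\tau_2,E$ is at most
\[
2^{\ell^2}(m+1)^{2\ell}\exp(16\Lambda+16w_0+64m)=\exp(O_\eps(w_0)).
\]
So with probability $1-o(1)$ we have $\norm{\widehat B-B}_F\le\eps^2\sqrt N$ for all admissible quadruples. Substituting $\widehat B$ for $T$ then changes each of the last two terms of the score by at most $3\eps^2N$.

\emph{The term $\norm{TQ_1}_F^2$.}
For each $\tau_1$, consider the orthogonal projectors of rank at most $k$ whose range lies in the range of $Q_1$. Fix an $\eps^2$-net $\mathcal N(\tau_1)$ of this set in the operator norm, of size at most $(3/\eps^2)^{\ell^2}$. Every $\Pi$ in the net satisfies $\norm{T\Pi}_F^2\le\norm{TQ_1}_F^2$. If $\Pi_0$ projects onto the row space of $MQ_1$, then
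\[
\norm{TQ_1}_F^2-\norm{T\Pi_0}_F^2=\norm{(T-M)Q_1(I-\Pi_0)}_F^2\le\eps^2N .
\]
Moving to the nearest point of the net loses at most $\eps^2N$ more. Hence
\begin{equation}\label{net}
\norm{TQ_1}_F^2-2\eps^2N\le\max_{\Pi\in\mathcal N(\tau_1)}\norm{T\Pi}_F^2\le\norm{TQ_1}_F^2 .
\end{equation}

The map $A\mapsto A\Pi$ is an orthogonal projector of rank at most $D=mk$ on the space of $m\times n$ matrices. Let $J=2\lceil8\Lambda+17n\rceil$, and split the second subsample into $2J$ subsamples at rate $q=p/(8J)$. Lemma \ref{energy} gives a number $Z(\Pi)$ for each $\Pi$. Our estimate of $\norm{TQ_1}_F^2$ is the maximum of $Z(\Pi)$ over $\mathcal N(\tau_1)$.

By \eqref{params} we have $J=O_\eps(w_0)$ and $DJ=O(w_0^2)$. If $C'_\eps$ is large enough, the error parameter of the lemma is therefore
\[
\delta=N\Big(\sqrt{8J/w}+8J/w+8\sqrt{DJ}/w\Big)\le\eps^3N .
\]
For large $n$ there are at most $e^{8\Lambda+17n}\le e^{J/2}$ pairs $(\tau_1,\Pi)$. By part (i) of the lemma and \eqref{net}, with probability $1-o(1)$ no estimate is too large by more than $8\eps^3N$. Now take the partition $\tau_1$ of Lemma \ref{exists} and a maximizer $\Pi$ in \eqref{net}. By part (ii), its estimate is too small by at most $66\eps^2N$, with probability at least $1-\eps-o(1)$.

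\emph{The term $\norm{P_1T}_F^2$.}
We treat it in the same way, using the third subsample, $D=nk$ and $J=2\lceil8\Lambda+17m\rceil$. Again \eqref{params} gives $J=O_\eps(w_0)$ and $DJ=O(w_0^2)$.

With probability at least $1-2\eps-o(1)$, we thus have $\widehat\Psi\le\Psi+O(\eps^2N)$ for all admissible quadruples, and $\widehat\Psi\ge N-O(\eps^2N)$ for the quadruple of Lemma \ref{exists}. The quadruple with the largest estimate then has $\Psi\ge N-O(\eps^2N)$, and \eqref{sandwich} completes the proof.
\end{proof}

\section{The recommendation algorithm}

Lemma \ref{corner} suggests two ways to serve a user. We can offer a product that almost all of the user's class likes. If there are few such products, we can offer one from the class of a product that the user liked.

Let $w$ be as in Theorem \ref{learn}, with $C'_\eps\ge12/\eps$. Fix an integer $t$, independent of $n$, such that
\begin{equation}\label{tchoice}
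t\ge w/(\eps\beta n),\qquad(1-2\eps)^t\le\eps^2\beta/4 .
\end{equation}

\begin{algo}\label{alg}
The input is a subsample of $T$ at a rate $p\ge w/N$.
\begin{enumerate}
\item Discard likes at random to reduce the rate to $w/N$, and put $q=w/(12N)$. Split the result into independent subsamples: three at rate $3q$, $t$ at rate $q/t$, and two at rate $q$.
\item From the three subsamples at rate $3q$, compute $\sigma$ and $\tau$ as in Theorem \ref{learn}.
\item Call a class $A$ of $\sigma$ \emph{large} if $|A|\ge\eps m/\ell$. For a large class, let $G_A$ be the set of products that receive a like from $A$ in every one of the $t$ subsamples at rate $q/t$.
\item \emph{Accept} a large class $A$ if $|G_A|\ge\sqrt n$ and the first subsample at rate $q$ has average at least $1-6\eps$ on $A\times G_A$.
\item If user $i$ lies in an accepted class $A$, recommend a uniformly random product from $G_A$. Otherwise, choose a uniformly random like $(i,j)$ of this user from the second subsample at rate $q$, and recommend a uniformly random product from the class of $j$ in $\tau$. If there is no such like, recommend any product.
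\end{enumerate}
\end{algo}

Steps 1 to 4 are performed once for all users.

\begin{theorem}\label{upper}
There is an absolute constant $C$, and for each $\eps\in(0,1/10]$ a constant $C_\eps$, such that the following holds for all $n\ge n_0(k,r,\eps,\beta)$. Let $m=rn$, and let $T\in\{0,1\}^{m\times n}$ have $N\ge\beta mn$ likes. Suppose that $\norm{T-M}_F\le\eps\norm T_F$ for a matrix $M$ of rank at most $k$ with nonnegative entries. Suppose also that all but $\zeta m$ users like at least $N/((1+\gamma)m)$ products, where $\zeta,\gamma\ge0$. If $p\le\eps$ and
\[
pN/m\ \ge\ C_\eps\big(1+\kappa\log^{4/3}(2k)\big),
\]
then Algorithm \ref{alg} has success probability at least $1-\zeta-C(1+\gamma)\eps$.
\end{theorem}

The assumption on the users is the lower half of the typical-user condition in \cite[Theorem 3.3]{KP}. The density $\beta$ affects $n_0$ but not the number of observed likes.

\subsection{Analysis}

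\begin{proof}[Proof of Theorem \ref{upper}]
Choose $C_\eps$ so that the hypothesis implies $pN\ge w$. By Theorem \ref{learn}, at a cost of $2\eps+o(1)$ in probability we may fix $\sigma,\tau$ with $\res_T(\sigma,\tau)=O(\eps^2N)$. The remaining subsamples are independent of these partitions. At most $\eps m$ users lie in classes that are not large, and at most $\zeta m$ users have too few likes. We count all of them as failures.

\emph{Accepted classes.}
For a large class $A$, let $c_j$ be the fraction of $A$ that likes product $j$. Call $A$ \emph{rich} if at least $\eps\beta n$ products have $c_j\ge1-\eps$. Put $z=q|A|/t$. By \eqref{tchoice} we have $z\le\eps$. Also $z\ge\eps w/(12\ell tn)$, which is a positive constant.

A subsample at rate $q/t$ contains a like of $j$ from $A$ with probability between $(1-\eps)c_jz$ and $c_jz$. If $A$ is rich, the expected size of $G_A$ is therefore at least
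\[
\nu=\eps\beta n\big((1-2\eps)z\big)^t,
\]
which grows linearly in $n$. The expected number of products in $G_A$ with $c_j<1-4\eps$ is at most $n((1-4\eps)z)^t\le\eps\nu/4$. Here we used $1-4\eps\le(1-2\eps)^2$ and \eqref{tchoice}.

Products enter $G_A$ independently. By Chebyshev's inequality, with probability $1-o(1)$ the set $G_A$ has at least $\nu/2\ge\sqrt n$ members, and at most $\eps\nu/2$ of them have $c_j<1-4\eps$. The average of $T$ on $A\times G_A$ is then at least $1-5\eps$.

For any large class with $|G_A|\ge\sqrt n$, the average in step 4 is an unbiased estimate of the average of $T$ on $A\times G_A$. Its variance is at most $1/(q|A|\sqrt n)=o(1)$. There are at most $\ell$ classes. So with probability $1-o(1)$, every rich class is accepted, and $T$ has average at least $1-7\eps$ on $A\times G_A$ for every accepted class. Assume that this happens. In expectation, at most $7\eps m$ users in accepted classes receive a product that they dislike.

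\emph{The other classes.}
Let $U$ be the set of users in large classes that are not accepted. These classes are not rich, so at most $\eps\beta mn\le\eps N$ pairs $(i,j)$ with $i\in U$ have $(P_\sigma T)_{ij}\ge1-\eps$. Applying Lemma \ref{corner} to the other pairs gives
\begin{equation}\label{clone}
\sum_{i\in U}\sum_jT_{ij}\big(1-(TQ_\tau)_{ij}\big)\le\eps N+\frac4\eps\res_T(\sigma,\tau)=O(\eps N).
\end{equation}
Let $i\in U$ have $d_i\ge N/((1+\gamma)m)$ likes. The last subsample contains none of them with probability at most $e^{-qd_i}\le1/(qd_i)\le(1+\gamma)\eps$. Otherwise the like chosen in step 5 is uniform among all $d_i$ likes. The recommended product is then disliked with probability
\[
\frac1{d_i}\sum_jT_{ij}\big(1-(TQ_\tau)_{ij}\big).
\]
By \eqref{clone}, these probabilities sum to $O((1+\gamma)\eps m)$ over all such users.

\emph{Novelty.}
At most $\ell\sqrt n$ products lie in classes of $\tau$ with fewer than $\sqrt n$ members. A user of the previous paragraph chooses such a product in step 5 with probability at most $\ell\sqrt n/d_i=(1+\gamma)\,o(1)$. In every remaining case, the recommendation is uniform over a set of at least $\sqrt n$ products.

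After the reduction in step 1, the expected number of likes in a row is bounded independently of $n$. With probability $1-o(1)$, no row retains more than $n^{1/4}$ likes. The recommendation is therefore a retained like with probability $o(1)$. Given the retained likes and all later choices of the algorithm, any other like lies in $\Omega$ with probability at most $p\le\eps$.

The total failure probability is at most $\zeta+O((1+\gamma)\eps)+(1+\gamma)\,o(1)$. The theorem follows by taking $n_0$ large.
\end{proof}

\appendix

\section{Two further lower bounds}

Both bounds use genre matrices with other parameters. In both, the algorithm sees $\Omega$ and the entries of $T$ on $\Omega$. The first is the familiar parameter count for reconstruction, included for comparison.

\begin{prop}\label{recon}
Let $n\ge k\ge2$, and let $T$ be a $(k-1,1)$ genre matrix. If $pn\le(k-1)/20$, then every estimate $\widetilde T$ satisfies $\E\norm{T-\widetilde T}_F^2\ge0.45\,\E\norm T_F^2$.
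\end{prop}

\begin{proof}
With probability at least $1-2pn/(k-1)\ge0.9$, user $i$ has no observed entry in the genre of $j$. Then $T_{ij}$ is a uniform bit independent of the data, and any estimate of it has mean squared error at least $1/4$. Finally, $\E\norm T_F^2=mn/2$.
\end{proof}

The second bound shows that the saving over reconstruction requires many products.

\begin{prop}\label{small}
Let $n\ge k\ge64$. Put $h=\lceil\sqrt{\log_2k}\,\rceil$, $b=\lceil400\cdot2^h\ln n\rceil$ and $a=\lfloor(k-1)/b\rfloor$, and suppose that $a\ge1$. If $T$ is an $(a,b)$ genre matrix and $pn\le a/(2\cdot4^h)$, then every algorithm has success probability at most $0.6$, averaged over $T$. This holds for any number of users.
\end{prop}

\begin{proof}
Fix a user $i$ and reveal all the vectors $g_j$ to the algorithm. The other rows then carry no further information about row $i$. The expected number of observed entries of row $i$ in one genre is at most $4^{-h}$. So some genre has $h$ or more of them with probability at most $a\,4^{-h^2}\le1/k$. Fix a set $\Omega$ for which this does not happen.

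In a genre with no observed entry, each $S_{ij}$ has posterior mean zero. In a genre with $h'$ observed entries, where $1\le h'<h$, the posterior of $(\alpha_{ic},f_{ic})$ is uniform on the pairs consistent with those entries. A feature occurs in at most one such pair. Each feature other than the true one occurs independently with probability $2^{1-h'}$, so the expected number of consistent pairs is at least $2b\,2^{-h}$. By the Chernoff bound, there are at least $b\,2^{-h}\ge400\ln n$ of them, except with probability $n^{-2}$.

For an unobserved product $j$ of this genre, $g_j$ is independent of the set of consistent pairs. The posterior mean of $S_{ij}$ is then an average of at least $400\ln n$ independent signs. By Hoeffding's inequality it exceeds $0.1$ with probability at most $n^{-2}$. A union bound over genres and products shows that the success probability is at most $0.55+1/k+2/n\le0.6$.
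\end{proof}

Thus $k/(2^{O(\sqrt{\log k})}\log n)$ ratings per user are necessary in this range. In particular, for square matrices and small $\eps$, the threshold $n_0$ in Theorem \ref{upper} must be at least $\exp(k^{1/3-o(1)})$.

\end{document}
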